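\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\spn}{\operatorname{span}}

\title{Necessary and sufficient conditions for the existence of\\ proximal conjugate gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate gradient method exploits the whole spectrum of the Hessian, whereas the guarantees of accelerated gradient methods depend only on its condition number.
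This paper determines for which convex regularizers this advantage survives in composite minimization.
We assign to every closed convex function an integer, its \emph{index}, defined by the pointwise Jacobian of its proximal mapping, and we prove a dichotomy for minimizing a quadratic plus a regularizer.
If the index is bounded over a family of regularizers, then a single method solves every instance with the number of matrix--vector products that conjugate gradients need for the same spectrum without a regularizer, up to logarithmic factors and independently of the dimension.
If the index is unbounded, then no deterministic method improves on the Chebyshev bound by any margin, even for matrices with only two distinct eigenvalues.
The LASSO and bound constraints belong to the second case.
The main tool is a local-to-global theorem: every sublevel set of a convex function of small index is close to an ellipsoid with all but a few axes equal.
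\end{abstract}

\section{Introduction}\label{sec:1}
This paper is concerned with the composite problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ f(x):=g(x)+h(x),\qquad
g(x)=g_0^\top(x-x_0)+\tfrac12(x-x_0)^\top A(x-x_0).
\end{equation}
Here $x_0$ is the initial point, $A$ is symmetric with $0\prec\mu I\preceq A\preceq LI$, and $h:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
We write $\kappa=L/\mu$.
Problem~\eqref{problem} includes the LASSO, constrained least squares and the subproblems of proximal Newton-type methods.
In large instances, the dominant cost is usually that of the products with $A$.

When $h=0$, the standard solver is the conjugate gradient (CG) method~\cite{HS}.
Its worst case over all spectra in $[\mu,L]$ is the Chebyshev bound of order $\sqrt\kappa\log(1/\varepsilon)$ products, and this order is optimal~\cite{Nem,DEM}.
On a particular spectrum it can be far faster.
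It benefits from clustered eigenvalues~\cite{AL}, and it terminates in $m$ steps if $A$ has $m$ distinct eigenvalues, however large $\kappa$ is.
For general $h$, accelerated proximal gradient methods attain the order $\sqrt\kappa\log(1/\varepsilon)$ (see~\cite{BT} and the recent optimal method~\cite{UBDT}), but their bounds involve the spectrum only through its endpoints.

There have been many efforts to bring CG to composite problems.
For a Euclidean ball or a cubic norm penalty, the solution lies in a Krylov subspace and the theory carries over~\cite{GLRT,CD}.
Karimi and Vavasis~\cite{KV} asked for a CG iteration for more general constraints.
For bound constraints, active-set CG methods have rates expressed in terms of $\kappa$~\cite{DS}.
Hamana and Narushima~\cite{HN} proposed a proximal nonlinear CG method for arbitrary convex or weakly convex $h$, based on the forward--backward residual.
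It reduces to a CG method when $h=0$ and performs well numerically, and its proved rate is $\mathcal O(1/\sqrt k)$.
A related method is studied in~\cite{CY}.
These works leave open whether the spectral advantage of CG is available at all for a given regularizer.

We answer this question for all convex regularizers.
It is analogous to the question settled by Faber and Manteuffel~\cite{FM}, who characterized the \emph{matrices} that admit a CG method with short recurrences.
We characterize the \emph{regularizers} that admit a method with the product count of CG.
The answer is given by an index $\iota(h)$.
Roughly, $\iota(h)\le r$ means that at each point the Hessian of $h$ has condition number at most $r$, once its $r-1$ largest and $r-1$ smallest eigenvalues are discarded.
The discarded directions and the scale of the remaining eigenvalues may change from point to point, and $h$ need not be smooth.
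Our contributions are as follows.
\begin{itemize}
\item We give a method that solves~\eqref{problem} to relative accuracy $\varepsilon$ with at most
\[
C\,\iota(h)^C\,\log(\kappa/\varepsilon)\,N(A,\varepsilon/\kappa)
\]
products, where $C$ is an absolute constant and $N(A,\delta)$ is the CG iteration count for the spectrum of $A$ at accuracy $\delta$ (Theorem~\ref{thm:upper}).
\item We prove a lower bound for every fixed $h$, using matrices with two distinct eigenvalues (Theorem~\ref{thm:lower}).
For the $\ell_1$-norm it equals the Chebyshev bound of the whole interval $[\mu,L]$.
\item We deduce that there is no intermediate case (Theorem~\ref{thm:main}).
If a family of regularizers allows the Chebyshev bound to be beaten by any fixed margin, for one condition number and one number of products, then it admits the bound above for every matrix.
\end{itemize}
These results concern the number of products with $A$.
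Computations that involve only $h$ are not counted, which strengthens the lower bound but makes the upper bound an existence result.
The constant $C$ is large, and we do not claim that the method is practical.

The paper is organized as follows.
Section~\ref{sec:2} defines the index and the computational model.
Section~\ref{sec:3} presents and analyzes the algorithm.
Section~\ref{sec:4} proves the lower bound and the characterization.
Section~\ref{sec:5} treats weakly convex regularizers, and Section~\ref{sec:6} gives concluding remarks.

\section{Notations and preliminaries}\label{sec:2}
\subsection{Notations and definitions}
The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $\B$.
For a subspace $X$, we let $P_X$ be the orthogonal projection onto $X$ and put $\B_X=\B\cap X$.
The eigenvalues of a symmetric matrix $H$ are $\lambda_1(H)\ge\dots\ge\lambda_n(H)$.
For $M\succ0$, we put $\|x\|_M=\sqrt{x^\top Mx}$ and $\El(M)=\{x:\|x\|_M\le1\}$.
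We call $M$ \emph{$q$-scalar} if $\operatorname{rank}(M-\gamma I)\le q$ for some $\gamma>0$; then $M^{-1}$ is also $q$-scalar.
A convex body is a compact convex set with nonempty interior, and the support function of a set $B$ is $\sigma_B(y)=\sup_{x\in B}y^\top x$.
For $E>0$, the $E$-subdifferential of a convex function $\psi$ is
\[
\partial_E\psi(c)=\{s:\ \psi(z)\ge\psi(c)+s^\top(z-c)-E\ \text{ for all }z\}.
\]

The proximal mapping $\prox_h(v)=\operatorname*{argmin}_x\{h(x)+\frac12\|x-v\|^2\}$ is nonexpansive and is the gradient of a convex function~\cite{RW}.
Hence, at almost every $v$, it is differentiable with a symmetric Jacobian $0\preceq J(v)\preceq I$.
We call such points \emph{regular}.
We write the eigenvalues of $J(v)$ as $1/(1+\lambda_i(v))$, where
\[
\infty\ge\lambda_1(v)\ge\dots\ge\lambda_n(v)\ge0 .
\]
If $h$ is twice continuously differentiable, the $\lambda_i(v)$ are the eigenvalues of $\nabla^2h$ at $\prox_h(v)$.
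Kinks and active constraints give the value $\infty$.

\begin{definition}[Index]
The \emph{index} $\iota(h)$ is the least integer $r\ge1$ such that
\begin{equation}\label{index}
\lambda_r(v)\le r\,\lambda_{n+1-r}(v)\quad\text{for almost every }v\in\R^n,
\end{equation}
where $\infty\le\infty$ is allowed.
\end{definition}

We always have $\iota(h)\le\lfloor n/2\rfloor+1$.
The identity $\prox_{h^*}=I-\prox_h$ shows that $h$ and its conjugate have the same index.

\begin{example}\label{ex}
(i) If $h$ depends only on $\|x\|$ and on $j$ linear forms, then by symmetry $J(v)$ has an eigenspace of codimension at most $j+1$.
Thus $\iota(h)\le j+2$.

(ii) Consider a convex body with $C^2$ boundary whose principal curvatures at each boundary point are within a factor $D$ of each other.
For its indicator function and a point $v$ outside the body, one $\lambda_i(v)$ is infinite and the others are proportional to the principal curvatures.
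Hence the indicator function and the support function have index at most $\max\{2,\lceil D\rceil\}$.
No symmetry is needed.

(iii) For the $\ell_1$-norm and for the indicator function of an orthant or a box, every diagonal $0$--$1$ matrix equals $J(v)$ on an open set.
The index is therefore the largest possible.
The same is true for the group LASSO with just two groups of equal size, since one group can vanish while the other does not.
\end{example}

\subsection{Conjugate gradient methods and the computational model}
A \emph{method} is a deterministic procedure that receives $h$, $x_0$, $g_0$, $\mu$ and $L$, computes products of $A$ with adaptively chosen vectors, and returns a point $\hat x$.
No other restriction is imposed.
One product gives $g$ and $\nabla g$ at a point, so proximal gradient methods and proximal nonlinear CG methods are included.
We call $\hat x$ an \emph{$\varepsilon$-solution} if $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$, where $x^*$ solves~\eqref{problem}.

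For $\delta\in(0,1)$, define
\[
N(A,\delta)=\min\{\deg p:\ p\text{ is a polynomial},\ p(0)=1,\ \|p(A)\|\le\delta\}.
\]
This is the number of CG steps needed to reduce the error in the $A$-norm by the factor $\delta$ when $h=0$, for the worst right-hand side~\cite{Gre}.
It is at most the number of distinct eigenvalues of $A$, and $N(A,\delta^j)\le jN(A,\delta)$ for integers $j\ge1$.
We denote by $T_k$ the Chebyshev polynomial of degree $k$, and by $\Kr_j(A,U)$ the span of the columns of $U,AU,\dots,A^{j-1}U$.
The following standard fact shows that positive shifts of $A$ do no harm.

\begin{proposition}\label{prop:shift}
For every $\gamma\ge0$, there is a real polynomial $p$ of degree at most $N(A,\delta)$ with $p(-\gamma)=1$ and $\|p(A)\|\le\delta$.
\end{proposition}
\begin{proof}
Write a polynomial attaining $N(A,\delta)$ as $\prod_i(1-c_it)$ with $c_i\in\mathbb C$.
Replacing $c_i$ by $\max\{\operatorname{Re}c_i,0\}$ does not increase $|1-c_it|$ for $t>0$.
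The new polynomial is at least $1$ at $-\gamma$, and we divide it by that value.
\end{proof}

\subsection{Parallelotopes of maximal volume}
We also use the classical argument that produces Auerbach bases.

\begin{proposition}\label{prop:vol}
Let $K$ be a convex body in a Euclidean space of dimension at least $j$.
Then there are $z_1,\dots,z_j\in K-K$, with span $X$, and $\alpha>0$ such that the following hold.
\begin{enumerate}
\item[(i)] $\|\sum_it_iz_i\|\ge\alpha\max_i|t_i|$ for all $t\in\R^j$.
\item[(ii)] Every $z\in K-K$ equals $\sum_it_iz_i+e$ with $|t_i|\le1$, $e\perp X$ and $\|e\|\le\alpha$.
\item[(iii)] $K$ contains a translate of $\frac1{2j}\sum_i[-z_i,z_i]$, and hence a translate of $\frac{\alpha}{2j}\B_X$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose the $z_i\in K-K$ to span a parallelotope of maximal $j$-dimensional volume.
Let $\alpha_i$ be the distance from $z_i$ to the span of the others, and let $\alpha=\min_i\alpha_i$.
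Then (i) is immediate.
Replacing $z_i$ by $z=\sum_lt_lz_l+e$ cannot increase the volume, so $t_i^2\alpha_i^2+\|e\|^2\le\alpha_i^2$.
This gives (ii).
Finally, $K$ contains a translate of each segment $\frac12[-z_i,z_i]$, and averaging these segments gives (iii).
\end{proof}

\section{Proposed algorithm and its convergence rate}\label{sec:3}
Throughout this section, $0<\varepsilon\le1/2$ and
\begin{equation}\label{constants}
r=\iota(h),\quad q=6r,\quad \Lambda=6000r^7,\quad
\eta=\frac{\mathrm e^{-7}}{q(2\Lambda)^4},\quad
\theta=\Bigl(\frac\eta8\Bigr)^4,\quad
Q=140\Bigl(\frac\kappa\varepsilon\Bigr)^2 .
\end{equation}
If $n<4q$, we can compute all of $A$ with $n$ products.
We therefore assume $n\ge4q$.

\subsection{The shape of sublevel sets}\label{sec:3.1}
First, we reduce the problem to the following setting.

\begin{assumption}\label{ass}
We have $x_0=0$ and $g(x)=\frac12x^\top Ax$.
The function $h$ is differentiable and $1$-strongly convex, $\|\nabla h(0)\|=1$, and $\nabla f$ is $Q$-Lipschitz continuous.
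Moreover,
\begin{equation}\label{pinch}
\lambda_r(\nabla^2h(x))\le r\,\lambda_{n+1-r}(\nabla^2h(x))\quad\text{for almost every }x.
\end{equation}
\end{assumption}

\begin{lemma}\label{lem:reduce}
Without using any product, one can either find an $\varepsilon$-solution of~\eqref{problem}, or reduce this task to finding an $(\varepsilon/2)$-solution of an instance that satisfies Assumption~\ref{ass} and whose matrix is a known positive multiple of $A$.
\end{lemma}
\begin{proof}
Translate $x_0$ to the origin and absorb the linear term of $g$ into $h$.
This preserves the index.
Put $t=\varepsilon/(16\kappa L)$ and $\nu=\varepsilon\mu/8$, and replace $h$ by
\[
\tilde h(x)=h_t(x)+\tfrac\nu2\|x\|^2,\qquad h_t(x)=\min_z\Bigl\{h(z)+\tfrac1{2t}\|z-x\|^2\Bigr\}.
\]
Let $\tilde x$ be the new minimizer.
Since $-Ax^*\in\partial h(x^*)$, the point $y=(I-tA)x^*$ satisfies $\nabla h_t(y)=-Ax^*$.
Thus $\|\nabla(g+\tilde h)(y)\|\le(tL^2+\nu)\|x^*\|$, and strong convexity gives
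\[
\|\tilde x-x^*\|\le\Bigl(tL+\frac{tL^2+\nu}\mu\Bigr)\|x^*\|\le\frac\varepsilon4\|x^*\|.
\]
Hence an $(\varepsilon/2)$-solution of the new instance is an $\varepsilon$-solution of the old one.

The gradient of $h_t$ at $\prox_h(v)+t(v-\prox_h(v))$ is $v-\prox_h(v)$.
This parametrization of $\R^n$ by $v$ is Lipschitz and strongly monotone, hence bi-Lipschitz.
By the chain rule, the eigenvalues of $\nabla^2\tilde h$ are almost everywhere $\chi(\lambda_i(v))$, where $\chi(\lambda)=\nu+\lambda/(1+t\lambda)$.
The function $\chi$ is increasing on $[0,\infty]$ and satisfies $\chi(r\lambda)\le r\chi(\lambda)$, so~\eqref{index} implies~\eqref{pinch} for $\tilde h$.

If $\nabla\tilde h(0)=0$, then $\tilde x=0$ and we are done.
Otherwise we rescale the variable and the objective so that $\nu=1$ and $\|\nabla\tilde h(0)\|=1$.
The gradient of the objective then has Lipschitz constant at most $(L+\nu+1/t)/\nu\le Q$, computed with the original values of the parameters.
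\end{proof}

Assumption~\ref{ass} is in force until the proof of Theorem~\ref{thm:upper}.
The matrices that satisfy~\eqref{pinch} do not form a convex set in general, so the condition cannot simply be averaged over a region.
The next lemma overcomes this difficulty.
After a partial Legendre transform, \eqref{pinch} implies an inequality that can be averaged.

\begin{lemma}\label{lem:saddle}
Let $\psi$ be the sum of $h$ and an affine function.
Let $X\perp Y$ be subspaces of dimension $r$, let $c\in\R^n$, and let $\alpha,\beta,E>0$.
Suppose that $\psi\le\psi(c)+E$ on $c+\alpha\B_X$, and that $P_Y\partial_E\psi(c)\supseteq p_0+\beta\B_Y$ for some $p_0\in Y$.
Then $\alpha\beta\le20r^3E$.
\end{lemma}
\begin{proof}
For $z\in Y^\perp$ and $p\in Y$, define
\[
w(z,p)=\min_{y\in Y}\{\psi(c+z+y)-\psi(c)-p^\top y\}.
\]
This function is convex in $z$ and concave in $p$.
The minimizer is determined by $p=P_Y\nabla\psi(c+z+y)$.
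Since $\psi$ is strongly convex with Lipschitz gradient, the correspondence $(z,y)\leftrightarrow(z,p)$ is bi-Lipschitz, and $w$ has a Lipschitz gradient.
Let $H=\nabla^2\psi(c+z+y)$, and let $H_Y$ be its compression to $Y$.
For almost every $(z,p)$, the chain rule gives
\[
\nabla^2_{pp}w=-H_Y^{-1},\qquad x^\top(\nabla^2_{zz}w)x=\min_{u\in Y}(x+u)^\top H(x+u)\quad(x\in X).
\]
Let $\Delta_X$ and $\Delta_p$ be the Laplacians along $X$ and in $p$.
By interlacing, the smallest eigenvalue of $H_Y$ is at most $\lambda_r(H)$, so $-\Delta_pw\ge1/\lambda_r(H)$.
The minimizing vectors $x+u$ form an $r$-dimensional subspace.
Since $\|x+u\|\ge\|x\|$, the Rayleigh quotient of $H$ on this subspace is at most $\Delta_Xw$.
Thus $\Delta_Xw\ge\lambda_{n+1-r}(H)$, and~\eqref{pinch} yields
\begin{equation}\label{laplace}
(\Delta_Xw)(-\Delta_pw)\ge1/r\quad\text{almost everywhere}.
\end{equation}

For $x\in\alpha\B_X$ and $p\in p_0+\beta\B_Y$, the hypotheses give $w(x,p)\le E$ and $w(0,p)\ge-E$.
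By convexity, $w(x,p)\ge2w(0,p)-w(-x,p)\ge-3E$.
Hence $|w+E|\le2E$ on this product of balls.

Let $\pi$ be the probability density on $\R^r$ proportional to $(1-\|u\|^2)_+^2$.
It has a Lipschitz gradient.
On the unit ball, we have $\Delta(1-\|u\|^2)^2=8\|u\|^2-4r(1-\|u\|^2)$, and both terms have mean $8r/(r+2)$.
The mean of $(1-\|u\|^2)^2$ is $8/((r+2)(r+4))$.
Therefore $\int|\Delta\pi|\le2r(r+4)\le10r^2$.
Let $\Pi(x,p)$ be the product of the copies of $\pi$ rescaled to the two balls above.

By Fubini's theorem, for almost every $z'\perp X+Y$, inequality~\eqref{laplace} holds at $(x+z',p)$ for almost every $(x,p)$.
The Cauchy--Schwarz inequality and integration by parts on this slice give
\[
\frac1r\le\Bigl(\int\Pi\,\Delta_Xw\Bigr)\Bigl(-\int\Pi\,\Delta_pw\Bigr)
=\Bigl(\int(w+E)\,\Delta_X\Pi\Bigr)\Bigl(-\int(w+E)\,\Delta_p\Pi\Bigr).
\]
The last expression is continuous in $z'$, so the inequality also holds for $z'=0$.
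There the expression is at most $(20r^2E/\alpha^2)(20r^2E/\beta^2)$, which proves the lemma.
\end{proof}

We now obtain the local-to-global result on which the algorithm rests.
When there are no exceptional eigenvalues, the relation between quasiconformal gradients and round sublevel sets is due to Kovalev and Maldonado~\cite{KM}.
Here exceptional directions are allowed, and the constants do not depend on $n$.

\begin{proposition}\label{prop:round}
Let $\psi$ be the sum of $h$ and an affine function, with $\min\psi=-E<0$, and let $K=\{\psi\le0\}$.
Then there are a point $c$ and a $5r$-scalar matrix $M$ such that
\[
c+\El(M)\subseteq K,\qquad K-K\subseteq\Lambda\,\El(M).
\]
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:vol} to $K$ with $j=r$.
We obtain $X$, $\alpha$ and a point $c_1$ such that $\psi\le0\le\psi(c_1)+E$ on $c_1+\frac{\alpha}{2r}\B_X$.
The set $G=\partial_E\psi(c_1)$ is a convex body, because $\psi$ is finite and strongly convex.
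Apply Proposition~\ref{prop:vol} to $P_{X^\perp}G$ in the space $X^\perp$ with $j=r$, and call the resulting subspace and constant $Y$ and $\beta$.
Lemma~\ref{lem:saddle}, with radii $\alpha/(2r)$ and $\beta/(2r)$, gives
\begin{equation}\label{ab}
\alpha\beta\le80r^5E.
\end{equation}
Put $W=(X+Y)^\perp$.
By Proposition~\ref{prop:vol}(ii), we have $(s-s')^\top d\le\beta\|d\|$ for $s,s'\in G$ and $d\in W$.

Next, we show that $K$ contains a large ball parallel to $W$.
Let $d\in W$ with $\|d\|\le E/\beta$.
For $t\in[0,1]$, put $s_\pm=\nabla\psi(c_1\pm td)$ and $\Gamma(t)=t(s_+-s_-)^\top d$.
The number $\Gamma(t)$ is the sum of the three nonnegative numbers
\[
\psi(c_1)-\psi(c_1\pm td)\pm ts_\pm^\top d,\qquad \psi(c_1+td)+\psi(c_1-td)-2\psi(c_1).
\]
Whenever $\Gamma(t)\le E$, the first two are at most $E$, so $s_\pm\in G$ and hence $\Gamma(t)\le tE$.
Since $\Gamma$ is continuous and $\Gamma(0)=0$, it follows that $\Gamma(1)\le E$.
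The third number at $t=1$ then gives $\psi(c_1+d)\le E+2\psi(c_1)-\psi(c_1-d)\le2E$.
If $x_\psi$ minimizes $\psi$, convexity shows that $(2x_\psi+c_1+d)/3\in K$.
Thus $K$ contains a translate of $R\B_W$, where $R=E/(3\beta)$.
By~\eqref{ab}, $\alpha/R\le240r^5$.

Finally, we account for the remaining directions.
Let $R_0>0$ be the radius of some full-dimensional ball in $K$, and put $\Sigma_0=R^2P_W+R_0^2P_{W^\perp}$.
Apply Proposition~\ref{prop:vol} to $K$ with $j=2r+1$ and the norm $\|\cdot\|_{\Sigma_0^{-1}}$, obtaining $z'_1,\dots,z'_j$ and $\alpha'$.
Since $W$ has codimension $2r$, some combination $z=\sum_it_iz_i'$ with $\max_i|t_i|=1$ lies in $W$.
We have $z\in j(K-K)$ and $z\perp X$, so $\|z\|\le j\alpha$ by the first application of Proposition~\ref{prop:vol}(ii).
Therefore $\alpha'\le\|z\|/R\le240jr^5$.

The matrix $\Sigma=\Sigma_0+\sum_iz_i'z_i'^\top$ is $(4r+1)$-scalar, and
\[
\El(\Sigma^{-1})=\Bigl\{\Sigma_0^{1/2}u+\sum_it_iz_i':\ \|u\|^2+\|t\|^2\le1\Bigr\}
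\subseteq R\B_W+R_0\B+\sum_i[-z_i',z_i'].
\]
A convex combination with weights proportional to $1,1,2j$ shows that $K$ contains a translate of $\El(\Sigma^{-1})/(2j+2)$.
Proposition~\ref{prop:vol}(ii) gives $K-K\subseteq(\alpha'+\sqrt j)\,\El(\Sigma^{-1})$.
We take $M=(2j+2)^2\Sigma^{-1}$ and note that $(2j+2)(\alpha'+\sqrt j)\le\Lambda$.
\end{proof}

With the same notation, convexity gives for every $t\ge0$
\begin{equation}\label{dilate}
\{\psi\le tE\}\subseteq x_\psi+(1+t)(K-x_\psi)\subseteq c+(1+t)\Lambda\,\El(M).
\end{equation}

\subsection{A proximal conjugate gradient method}\label{sec:3.2}
The method maintains a best point $x_k$ and an affine function $\ell_k\le g$.
They define
\begin{equation}\label{state}
\begin{gathered}
\psi_k=h+\ell_k-f(x_k),\qquad E_k=-\min\psi_k,\qquad K_k=\{\psi_k\le0\},\\
B_k=(K_k-K_k)\times[-E_k,E_k]\subseteq\R^{n+1}.
\end{gathered}
\end{equation}
Since $\ell_k\le g$, we have $K_k\supseteq\{f\le f(x_k)\}\ni x^*$ and $E_k\ge f(x_k)-f(x^*)$.
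Thus $B_k$ measures what is still unknown about the solution and the optimal value.

At iteration $k$, we take $c$ and $M$ from Proposition~\ref{prop:round} for $\psi_k$, and write $\|\cdot\|_*=\|\cdot\|_{M^{-1}}$.
We shrink $\psi_k$ slightly toward $c$ and smooth it in the metric $M$.
With $\tau=E_k/\theta^2$, let
\begin{equation}\label{smooth}
\Psi(y)=\min_z\Bigl\{(1-\theta)\psi_k(z)+\frac\tau2\|y-(1-\theta)z-\theta c\|_M^2\Bigr\},\qquad F=\Psi+g-\ell_k .
\end{equation}
The function $\Psi$ is a Moreau envelope.
It is convex, $\Psi\ge-E_k$, and $\nabla\Psi$ is $\tau$-Lipschitz from $\|\cdot\|_M$ to $\|\cdot\|_*$.
The minimizer $z(y)$ in~\eqref{smooth} satisfies
\begin{equation}\label{grad}
\nabla\Psi(y)=\nabla\psi_k(z(y))=\tau M\bigl(y-(1-\theta)z(y)-\theta c\bigr).
\end{equation}
We minimize $F$ by steps that are explicit in $\Psi$ and implicit in $g$.
Each step is a linear system with the matrix $A+\tau M$.
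This matrix is a low-rank perturbation of a shift of $A$, so a block Krylov method can use the spectrum of $A$.
The resulting procedure is Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{Proximal conjugate gradient method for a regularizer of index $r$}\label{alg}
\begin{algorithmic}
\State \textbf{Step 0:} Apply Lemma~\ref{lem:reduce}. Set $x_0=0$, $\ell_0=0$ and $k=0$.
\State \textbf{Step 1:} Form~\eqref{state}. If $Q^{-3}\B\not\subseteq B_k$, return $x_k$.
\State \textbf{Step 2:} Take $c$ and $M$ from Proposition~\ref{prop:round} and define $F$ by~\eqref{smooth}. Let $U$ have at most $5r$ columns spanning the range of $M-\gamma I$, where $\gamma>0$. Set $y=c$.
\State \textbf{Step 3:} For $j=1,2,\dots$, minimize $\|(A+\tau M)d+\nabla F(y)\|_*$ over $d\in\Kr_j(A,[\nabla F(y),U])$, until the minimizer satisfies
\begin{equation}\label{linear}
\|(A+\tau M)d+\nabla F(y)\|_*\le\frac\tau4\|d\|_M .
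\end{equation}
\State \textbf{Step 4:} Set $y\gets y+d$. Return to Step 3 unless
\begin{equation}\label{stop}
\|\nabla F(y)\|_*\,(2\Lambda+\|y-c\|_M)\le\theta E_k .
\end{equation}
\State \textbf{Step 5:} Let $\xi$ be the affine tangent of $\psi_k$ at $z(y)$, and let $\ell'$ be the affine tangent of $g$ at $y$. Set
\[
m=-\min_{K_k}\xi,\qquad \omega=\frac{E_k}{E_k+\sqrt\theta\,m},\qquad \ell_{k+1}=(1-\omega)\ell_k+\omega\ell'.
\]
\State \textbf{Step 6:} Let $x_{k+1}$ be a minimizer of $f$ over $\{x_k,y\}$. Set $k\gets k+1$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

Since $\xi\le\psi_k$, we have $m\ge E_k>0$ in Step~5.
Hence $\omega\in(0,1)$ and $\ell_{k+1}\le g$.

\subsection{Convergence rate}\label{sec:3.3}
In the next two lemmas we fix an iteration, omit the subscript $k$, and write $\varphi=g-\ell_k\ge0$.
Thus $f-f(x_k)=\psi+\varphi$.
First, we bound the length of the inner loop.

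\begin{lemma}\label{lem:inner}
Condition~\eqref{stop} holds after at most $1+\lceil(81\Lambda^4/\theta^5)^2\rceil$ executions of Step~3.
\end{lemma}
\begin{proof}
Let $y_0=c$ and $y_{i+1}=y_i+d_i$ be the inner iterates, and let $\zeta_i$ be the residual vector in~\eqref{linear}.
Then $\nabla\Psi(y_i)+\nabla\varphi(y_{i+1})=\zeta_i-\tau Md_i$, so
\begin{equation}\label{gradF}
\|\nabla F(y_{i+1})\|_*\le3\tau\|d_i\|_M .
\end{equation}
Convexity and the smoothness of $\Psi$ give, for every $z$,
\begin{align*}
F(y_{i+1})&\le F(z)+(\zeta_i-\tau Md_i)^\top(y_{i+1}-z)+\frac\tau2\|d_i\|_M^2\\
&\le F(z)-\frac\tau4\|d_i\|_M^2+\frac{5\tau}4\|d_i\|_M\|y_i-z\|_M .
\end{align*}
With $z=y_i$, we see that $F$ decreases by at least $\frac\tau4\|d_i\|_M^2$.
With $i=0$ and $z=x^*$, we get $F(y_1)\le F(x^*)+\frac{25}{16}\tau\Lambda^2$, because $\|c-x^*\|_M\le\Lambda$.
Taking $z=x^*$ in~\eqref{smooth} gives $F(x^*)\le\theta E+\frac12\tau\theta^2\Lambda^2$.
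Since $E=\tau\theta^2$, we conclude that
\[
0\le\Psi(y_i)+E\le F(y_i)+E\le2\tau\Lambda^2\qquad(i\ge1).
\]
It follows that $\|y_i-(1-\theta)z(y_i)-\theta c\|_M\le2\Lambda$ and $\psi(z(y_i))\le4\Lambda^2\theta^{-2}E$.
By~\eqref{dilate}, $2\Lambda+\|y_i-c\|_M\le9\Lambda^3/\theta^2$.

For any integer $l\ge1$, summing the decreases shows that $\|d_i\|_M\le3\Lambda/\sqrt l$ for some $1\le i\le l$.
By~\eqref{gradF}, the left-hand side of~\eqref{stop} at $y_{i+1}$ is then at most $81E\Lambda^4/(\theta^4\sqrt l)$.
This proves the lemma.
\end{proof}

Next, we show that each outer iteration makes $B_k$ much thinner in one direction and hardly enlarges it in any other.

\begin{lemma}\label{lem:thin}
We have $B_{k+1}\subseteq(1+1/q)B_k$, and $\sigma_{B_{k+1}}(u)\le\eta\,\sigma_{B_k}(u)$ for some $u\ne0$.
\end{lemma}
\begin{proof}
Let $y$ satisfy~\eqref{stop}.
Put $\bar z=z(y)$, $s=\nabla\psi(\bar z)$ and $D=\psi-\xi$.
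The function $D$ is convex and nonnegative, $D(\bar z)=0$, and $D\le m$ on $K$.
By~\eqref{grad},
\[
y=(1-\theta)\bar z+\theta c',\qquad c'=c+\frac\theta EM^{-1}s .
\]
We claim that
\begin{equation}\label{delta}
\delta:=f(x_{k+1})-f(x_k)-\xi(y)-\varphi(y)\le2\theta m .
\end{equation}
If $\|s\|_*\le E/\theta$, then $c'\in K$.
Since $f(x_{k+1})\le f(y)$, we get $\delta\le D(y)\le\theta D(c')\le\theta m$.
Suppose instead that $\|s\|_*>E/\theta$.
As $\xi\le0$ on $c+\El(M)\subseteq K$, we have $m\ge2\|s\|_*>E/\theta$.
Also $\xi(c')\ge\xi(c)\ge-m$.
Since $f(x_{k+1})\le f(x_k)$ and $\varphi\ge0$, we get
\[
\delta\le-\xi(y)=-(1-\theta)\psi(\bar z)-\theta\xi(c')\le E+\theta m\le2\theta m .
\]
This proves~\eqref{delta}.

Because $\nabla\varphi(y)=\nabla F(y)-s$, we have the identity
\[
h(z)+\ell'(z)-f(x_{k+1})=D(z)-\delta+\nabla F(y)^\top(z-y).
\]
On $\{\psi\le E\}$, the right-hand side is at least $D(z)-3\theta m$, by~\eqref{dilate}, \eqref{stop} and~\eqref{delta}.
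Since also $h+\ell_k-f(x_{k+1})\ge\psi$, the choice of $\omega$ gives
\begin{equation}\label{key}
\psi_{k+1}\ge(1-\omega)\Bigl(\psi-3\sqrt\theta\,E+\frac{E}{\sqrt\theta\,m}\,D\Bigr)\quad\text{on }\{\psi\le E\}.
\end{equation}
Thus $\psi\le3\sqrt\theta E<E$ on $K_{k+1}\cap\{\psi\le E\}$.
The convex set $K_{k+1}$ contains $x^*$, where $\psi\le0$.
By continuity, $\psi\le3\sqrt\theta E$ on all of $K_{k+1}$, so~\eqref{key} holds there.
From~\eqref{dilate} and~\eqref{key} we obtain
\[
K_{k+1}-K_{k+1}\subseteq(1+3\sqrt\theta)(K-K),\qquad
E_{k+1}\le(1-\omega)(1+3\sqrt\theta)E,
\]
and $D\le2\sqrt\theta\,m$ on $K_{k+1}$.
Since $3\sqrt\theta\le1/q$, the first assertion follows.

If $m\le\theta^{-1/4}E$, then $1-\omega\le\theta^{1/4}$ and $E_{k+1}\le2\theta^{1/4}E\le\eta E$.
In this case we take $u=(0,1)$.
Otherwise $E<\theta^{1/4}m$.
The oscillation of $\xi=\psi-D$ on $K_{k+1}$ is then at most $2E+2\sqrt\theta m\le4\theta^{1/4}m$.
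Its oscillation on $K$ is at least $\xi(x^*)+m\ge m-E-2\sqrt\theta m\ge m/2$.
Since $8\theta^{1/4}=\eta$, we can take $u=(s,0)$.
\end{proof}

A volume argument, as in the ellipsoid method or in projection and rescaling methods~\cite{Chu,PS}, would now give a number of iterations that grows with $n$.
Proposition~\ref{prop:round} allows us to use only the longest and the shortest axes instead.

\begin{lemma}\label{lem:outer}
If Algorithm~\ref{alg} does not stop at any of the iterations $0,\dots,k$, then
$k\le q\bigl(1+8\log(6\Lambda Q^3)\bigr)$.
\end{lemma}
\begin{proof}
For $j\le k$, let $M_j=\operatorname{diag}(M,E_j^{-2})$, where $M$ is the matrix of iteration $j$.
Then $M_j$ is $q$-scalar and $\El(M_j)\subseteq B_j\subseteq2\Lambda\,\El(M_j)$.

For $O\succ0$ of order $n+1$, let $\Phi(O)$ be the sum of the logarithms of its $2q$ largest and $2q$ smallest eigenvalues.
The function $\Phi$ is monotone in the semidefinite order, and $\Phi(tO)=\Phi(O)+4q\log t$.
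If $\operatorname{rank}(O-\gamma I)\le2q$, all the other eigenvalues equal $\gamma$, so
\begin{equation}\label{logdet}
\Phi(O)=\log\det O-(n+1-4q)\log\gamma .
\end{equation}

Fix $j\le k-q$ and put $O_0=M_j/(2\Lambda)^2$.
For $0\le i<q$, let $u_i$ be the vector from Lemma~\ref{lem:thin} at iteration $j+i$, scaled so that $\sigma_{B_{j+i+1}}(u_i)=1$.
Define
\[
O_{i+1}=(1+1/q)^{-3}\bigl(O_i+u_iu_i^\top/q\bigr).
\]
Since $(1+1/q)^2+1/q\le(1+1/q)^3$, induction and Lemma~\ref{lem:thin} give $B_{j+i}\subseteq\El(O_i)$.
Hence $u_i^\top O_i^{-1}u_i\ge\sigma_{B_{j+i}}(u_i)^2\ge\eta^{-2}$.
The matrix $O_i$ is $(q+i)$-scalar, so~\eqref{logdet} applies to $O_i$ and to $O_i+u_iu_i^\top/q$ with the same $\gamma$.
The determinant formula for a rank-one update yields
\[
\Phi(O_{i+1})\ge\Phi(O_i)+\log\frac1{q\eta^2}-12 .
\]
Moreover, $\El(M_{j+q})\subseteq B_{j+q}\subseteq\El(O_q)$ implies $M_{j+q}\succeq O_q$.
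By the choice of $\eta$,
\[
\Phi(M_{j+q})-\Phi(M_j)\ge q\Bigl(\log\frac1{q\eta^2}-12-8\log(2\Lambda)\Bigr)\ge q .
\]

By Assumption~\ref{ass}, $K_0$ has diameter at most $2$ and $E_0\le1/2$.
Thus $B_0\subseteq3\B$ and $M_0\succeq I/9$.
By Step~1, $M_j\preceq(2\Lambda Q^3)^2I$ for all $j\le k$.
Therefore $q\lfloor k/q\rfloor\le8q\log(6\Lambda Q^3)$, which proves the lemma.
\end{proof}

Finally, we count the products.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property.
For every proper lower semicontinuous convex function $h$ and every $\varepsilon\in(0,1/2]$, there is a method that finds an $\varepsilon$-solution of every instance of~\eqref{problem} with at most
\[
C\,\iota(h)^C\,\log(\kappa/\varepsilon)\,N(A,\varepsilon/\kappa)
\]
products.
In particular, $C\iota(h)^Cm\log(\kappa/\varepsilon)$ products suffice if $A$ has $m$ distinct eigenvalues.
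\end{theorem}
\begin{proof}
The case $n<4q$ was treated above, so we use Algorithm~\ref{alg}.

If $f(x_k)-f(x^*)>Q^{-3}$, then $E_k>Q^{-3}$ and $K_k\supseteq x^*+Q^{-2}\B$, so the algorithm does not stop.
Hence the returned point satisfies $\|x_k-x^*\|^2\le2Q^{-3}$.
Since $\|\nabla f(0)\|=1$, we have $\|x^*\|\ge1/Q$, and therefore $\|x_k-x^*\|\le(\varepsilon/2)\|x^*\|$.
By Lemma~\ref{lem:reduce}, this gives an $\varepsilon$-solution of the original instance.

By Lemmas~\ref{lem:inner} and~\ref{lem:outer}, Step~3 is executed at most $(2r)^{\mathcal O(1)}\log(\kappa/\varepsilon)$ times.
At every iteration that passes Step~1, we have $Q^{-3}\B\subseteq B_k\subseteq3\mathrm e^{k/q}\B$, and $\mathrm e^{k/q}\le(rQ)^{\mathcal O(1)}$.
Consequently, $\tau$ and all eigenvalues of $M$ and of $S=A+\tau M$ lie in an interval $[1/P,P]$ with $P=(rQ)^{\mathcal O(1)}$.

Consider one execution of Step~3, and put $w=-\nabla F(y)$ and $d^\circ=S^{-1}w$.
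The vector $(A+\tau\gamma I)d^\circ$ lies in the span of $w$ and the columns of $U$.
Take $j=N(A,\delta)$, and let $p$ be given by Proposition~\ref{prop:shift} for the shift $\tau\gamma$.
Since $1-p(t)$ is divisible by $t+\tau\gamma$, the vector $d^\circ-p(A)d^\circ$ lies in $\Kr_j(A,[w,U])$.
Hence the minimizer $d$ in Step~3 satisfies
\[
\|Sd-w\|_*\le\|Sp(A)d^\circ\|_*\le P^3\delta\|w\|_* .
\]
Choose $\delta=1/(8P^6)$.
Then $\|w\|_*\le2\|Sd\|_*\le2P^2\|d\|_M$, so $\|Sd-w\|_*\le\|d\|_M/(4P)$, and~\eqref{linear} holds.

Thus one execution of Step~3 uses at most $(5r+1)N(A,\delta)$ products, and these also give $Ad$.
The only other product in an outer iteration is $Ac$.
Since $rQ\le(\kappa/\varepsilon)^{r+10}$, we have $N(A,\delta)\le\mathcal O(r)\,N(A,\varepsilon/\kappa)$.
Multiplying these bounds completes the proof.
\end{proof}

\section{Lower bounds and the characterization}\label{sec:4}
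In this section, $h$ is again an arbitrary proper lower semicontinuous convex function.
We show that a single point where~\eqref{index} fails for a large $r$ gives a hard instance, although CG would solve the unregularized problem in two steps.
For $0<\mu<L$, define
\[
e_k(h;\mu,L)=\inf\ \sup\ \frac{\|\hat x-x^*\|}{\|x_0-x^*\|}.
\]
The supremum is over all instances with regularizer $h$, with $x_0\ne x^*$, and with $A$ having spectrum $\{\mu,L\}$.
The infimum is over all methods that use at most $k$ products on these instances.

The proof combines three known constructions: the Chebyshev instance for linear systems~\cite{Gre,Nem}, Halmos's model of two subspaces~\cite{Hal}, and an adversary that hides a chain of orthonormal vectors~\cite{CDHS}.
The additional point is that $h$ is fixed, is known to the method, and has no rotational symmetry.
We create the needed symmetry by compressing a resolvent.

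\begin{theorem}\label{thm:lower}
Let $r\ge4k+6$ and $0\le a<b<\infty$.
Suppose that $\lambda_r(v)\ge b$ and $\lambda_{n+1-r}(v)\le a$ at some regular point $v$.
Then, for all $0<\mu<L$,
\[
e_k(h;\mu,L)\ge\Bigl(1+\frac a\mu+\frac{\kappa L}{L+b}\Bigr)^{-1/2}\Big/\ T_{k+1}\Bigl(\frac{\kappa'+1}{\kappa'-1}\Bigr),
\qquad \kappa'=\frac{(L+a)(\mu+b)}{(\mu+a)(L+b)} .
\]
\end{theorem}
\begin{proof}
Write $J=J(v)$, and let $T$ be the value of the Chebyshev polynomial in the statement.

\emph{Linearization.}
Take $x_0=\prox_h(v)$ and $g_0=x_0-v-tw$, where $t>0$ is small and $w$ is a vector fixed below.
Put $d=x^*-x_0$ and $u=d+tw-Ad$.
The optimality condition is $x_0+d=\prox_h(v+u)$.
Monotonicity of $\partial h$ gives $(tw-Ad)^\top d\ge0$, so $d$ and $u$ are $\mathcal O(t)$.
Hence $d=Ju+o(t)$ and $(AJ+I-J)u=tw+o(t)$.
The matrix $AJ+I-J$ is invertible: if it annihilates $u'$, taking the inner product with $Ju'$ gives $Ju'=0$ and then $u'=0$.
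Therefore
\begin{equation}\label{linearize}
x^*-x_0=tz+o(t),\qquad z=J(AJ+I-J)^{-1}w,
\end{equation}
uniformly over the compact set $\mu I\preceq A\preceq LI$.

\emph{Compression.}
The symmetric matrix $G=J(\mu J+I-J)^{-1}$ has eigenvalues $1/(\mu+\lambda_i(v))\in[0,1/\mu]$.
At least $r$ of them are at least $1/(\mu+a)$, and at least $r$ are at most $1/(\mu+b)$.
Pairing the corresponding eigenvectors gives $r$ mutually orthogonal $G$-invariant planes.
In $2k+3$ of these planes, choose a unit vector with Rayleigh quotient $1/(\mu+a)$, and let $X$ be the span of these vectors.
In $2k+3$ other planes, choose a unit vector with quotient $1/(\mu+b)$, and let $Y$ be their span.
The compression of $G$ to $Z=X\oplus Y$ is then $(\mu I+H)^{-1}$, where $H=aP_X+bP_Y$.

Suppose that $w$ and the range of $A-\mu I$ lie in $Z$.
Then $z=Gy$ with $y=w-(A-\mu I)z\in Z$.
Hence $z^\circ=P_Zz$ satisfies $(\mu I+H)z^\circ=y$.
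Using $G^2\preceq G/\mu$, we obtain
\begin{equation}\label{compress}
(A+H)z^\circ=w,\qquad \|z\|^2\le\frac1\mu\,z^{\circ\top}(\mu I+H)z^\circ .
\end{equation}

\emph{A model instance.}
Put $\omega=(a(\mu+L+b)+\mu L)/(b-a)$.
Direct computation gives $(L+\omega)/(\mu+\omega)=\kappa'$ and
\begin{equation}\label{identity}
(s+a)(\mu+L+b-s)-(s-\mu)(L-s)=(b-a)(s+\omega)\qquad(s\in\R).
\end{equation}
Let $s_1,\dots,s_{k+2}$ be the extremal points of $T_{k+1}$ transplanted to $[\mu,L]$, and let $l_i$ be their Lagrange polynomials.
The numbers $l_i(-\omega)$ alternate in sign, so $\sum_i|l_i(-\omega)|=T$.
Let $\Theta=\operatorname{diag}(s_i)$, and let $z_0$ be the unit vector with entries $(|l_i(-\omega)|/T)^{1/2}$.
For a polynomial $p$ of degree at most $k+1$ with $p(-\omega)=1$, the Cauchy--Schwarz inequality gives $1=\sum_il_i(-\omega)p(s_i)\le T\|p(\Theta)z_0\|$.
With $w_0=(b-a)(\Theta+\omega I)z_0$ and $\Kr_j=\Kr_j(\Theta,w_0)$, this means that
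\begin{equation}\label{dist}
\operatorname{dist}(z_0,\Kr_{k+1})\ge1/T .
\end{equation}
Let $S=((\Theta-\mu I)(LI-\Theta))^{1/2}$ and
\[
A_0=\begin{pmatrix}\Theta&S\\S&(\mu+L)I-\Theta\end{pmatrix},\qquad
\bar z=\begin{pmatrix}((\mu+L+b)I-\Theta)z_0\\-Sz_0\end{pmatrix}.
\]
The matrix $A_0$ splits into $2\times2$ blocks with trace $\mu+L$ and determinant $\mu L$, so its spectrum is $\{\mu,L\}$.
By~\eqref{identity}, $(A_0+\operatorname{diag}(aI,bI))\bar z=(w_0,0)$.

Choose an orthonormal basis $\phi_1,\dots,\phi_{k+2}$ of the first factor such that $\phi_1,\dots,\phi_j$ span $\Kr_j$ for every $j$.
Choose an orthonormal basis $\phi'_1,\dots,\phi'_{k+2}$ of the second factor such that $\phi'_1,\dots,\phi'_j$ span $S\Kr_j$ for $j\le k$.
The latter is possible because $S$ is nonzero at the $k$ interior nodes.
Let $\mathcal V_j=\spn\{\phi_1,\dots,\phi_j,\phi'_1,\dots,\phi'_{j-1}\}$.
Since $S^2$ is a quadratic polynomial in $\Theta$, we have $A_0\mathcal V_j\subseteq\mathcal V_{j+1}$ for $j\le k$.

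\emph{The adversary.}
We construct a linear isometry $V$ with $V\phi_i\in X$ and $V\phi_i'\in Y$, and set
\[
A=\mu I+V(A_0-\mu I)V^\top,\qquad w=V(w_0,0).
\]
The vector $V\phi_1$, and hence $w$, is fixed in advance.
After the $j$th query $q_j$, we choose $V\phi_{j+1}$ and $V\phi'_j$ orthogonal to $q_1,\dots,q_j$.
After the output $\hat x$, we choose the remaining images orthogonal to all queries and to $\hat x-x_0$.
Each choice is subject to at most $2k+2$ orthogonality conditions in a space of dimension $2k+3$, so it is possible.
We then have $V^\top q_j\in\mathcal V_j$.
Thus $Aq_j$ depends only on images that have been chosen when the answer is due, and all answers agree with the final matrix $A$.

By~\eqref{compress}, $z^\circ=V\bar z$.
The first block of $\bar z$ equals $(\mu+L+b+\omega)z_0-w_0/(b-a)$.
Hence~\eqref{dist} gives $|(V\phi_{k+2})^\top z|\ge(L+b)/T$.
Since $V\phi_{k+2}\perp\hat x-x_0$, \eqref{linearize} yields $\|\hat x-x^*\|\ge t(L+b)/T-o(t)$.
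On the other hand, \eqref{compress} gives
\[
\|z\|^2\le\frac{(\mu+a)(L+b)^2+(\mu+b)L^2}\mu\le(L+b)^2\Bigl(1+\frac a\mu+\frac{\kappa L}{L+b}\Bigr).
\]
Dividing by $\|x_0-x^*\|=t\|z\|+o(t)$ and letting $t\to0$ proves the theorem.
\end{proof}

If $r<\iota(h)$, then $\lambda_r(v)>r\lambda_{n+1-r}(v)$ at some regular point.
In that case the eigenvalue hypothesis of Theorem~\ref{thm:lower} holds with some $a>0$ and $b=ra$.
Combining this observation with Theorem~\ref{thm:upper}, we obtain the main result.

\begin{theorem}\label{thm:main}
Let $\mathcal H$ be any family of proper lower semicontinuous convex functions, defined on spaces of arbitrary finite dimensions.
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\sup_{h\in\mathcal H}\iota(h)<\infty$.
\item[(ii)] There is a constant $C_{\mathcal H}$ such that, for every $h\in\mathcal H$ and $\varepsilon\in(0,1/2]$, some method finds an $\varepsilon$-solution of every instance with at most $C_{\mathcal H}\log(\kappa/\varepsilon)N(A,\varepsilon/\kappa)$ products.
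\item[(iii)] There are $\kappa>1$ and $k\ge0$ such that
\[
\sup_{h\in\mathcal H}\ \sup_{\mu>0}\ e_k(h;\mu,\kappa\mu)<1\Big/T_{k+1}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} shows that (i) implies (ii).

Assume (ii), and take $\varepsilon=1/2$ and $k=\lceil2C_{\mathcal H}\log(2\kappa)\rceil$.
For two eigenvalues we have $N(A,\cdot)\le2$, so the left-hand side in (iii) is at most $1/2$.
We have
\begin{equation}\label{cosh}
T_{k+1}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)=\cosh\Bigl((k+1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr),
\end{equation}
and this tends to $1$ as $\kappa\to\infty$ for our choice of $k$.
Thus (iii) holds for large $\kappa$.

Finally, suppose that (i) fails, and fix $\kappa$ and $k$.
For arbitrarily large $r$, we apply Theorem~\ref{thm:lower} to some $h\in\mathcal H$ with $b=ra$, $\mu=a\sqrt r$ and $L=\kappa\mu$.
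As $r\to\infty$, we have $a/\mu\to0$ and $L/b\to0$.
Hence the prefactor tends to $1$ and $\kappa'\to\kappa$, so (iii) fails.
\end{proof}

The right-hand side in (iii) is the error guaranteed by the Chebyshev iteration for $h=0$ when only the interval $[\mu,\kappa\mu]$ is known.
For a single regularizer, the two theorems determine the complexity for two eigenvalues up to a fixed power and a logarithm.

\begin{corollary}\label{cor:single}
For $\kappa>1$, let $k_h(\kappa)$ be the least $k$ such that $e_k(h;\mu,L)\le1/4$ whenever $1<L/\mu\le\kappa$.
There are absolute constants $c,C>0$ such that
\[
c\min\{\sqrt\kappa,\ \iota(h)^{1/4}\}\le k_h(\kappa)+1\le C\min\{\sqrt\kappa,\ \iota(h)^C\log(4\kappa)\}.
\]
\end{corollary}
\begin{proof}
The method of~\cite{BT} satisfies $f(x_k)-f(x^*)\le2L\|x_0-x^*\|^2/(k+1)^2$.
Together with strong convexity and Theorem~\ref{thm:upper}, this gives the upper bound.

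For the lower bound, put $k=k_h(\kappa)$, $r=\iota(h)-1$ and $\kappa_1=\min\{\kappa,\sqrt r\}$.
We may assume that $\kappa_1\ge16$ and $k\le\sqrt{\kappa_1}$, so that $r\ge4k+6$.
Apply Theorem~\ref{thm:lower} with $b=ra$, $\mu=a$ and $L=\kappa_1a$.
The prefactor is at least $1/\sqrt3$, and $\kappa'\ge\kappa_1/4$.
Hence $T_{k+1}((\kappa'+1)/(\kappa'-1))>2$, and~\eqref{cosh} gives $k+1\ge c\sqrt{\kappa_1}$.
\end{proof}

Next, we state the consequences for the most common regularizers and for finite termination.

\begin{corollary}\label{cor:lasso}
Let $0<\mu<L$.
\begin{enumerate}
\item[(i)] Let $h$ be a positive multiple of the $\ell_1$-norm, or the indicator function of an orthant or a box with nonempty interior.
If $n\ge8k+12$, then
\[
e_k(h;\mu,L)\ge1\Big/T_{k+1}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)\ge\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{k+1}.
\]
\item[(ii)] For any $h$, if $e_k(h;\mu,L)=0$, then at every regular point $J(v)$ differs from a multiple of the identity by a matrix of rank at most $8k+10$.
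\end{enumerate}
\end{corollary}
\begin{proof}
Let $r=4k+6$.
For (i), Example~\ref{ex}(iii) provides a regular point with $\lambda_r=\infty$ and $\lambda_{n+1-r}=0$.
Take $a=0$ and let $b\to\infty$ in Theorem~\ref{thm:lower}.
Assertion (ii) is trivial if $n<2r$.
Otherwise, Theorem~\ref{thm:lower} forces $\lambda_r(v)=\lambda_{n+1-r}(v)$, so all but $2r-2$ eigenvalues of $J(v)$ are equal.
\end{proof}

Part (i) applies to every deterministic proximal nonlinear CG method, including that of~\cite{HN}, when each evaluation point of $g$ or $\nabla g$ is counted as a product.
No choice of conjugacy parameter, line search or memory can remove the factor $\sqrt\kappa$ from its worst case on the LASSO, even for two distinct eigenvalues.

\section{Extension to the case where $h$ is weakly convex}\label{sec:5}
Suppose that $h_\rho=h+\frac\rho2\|\cdot\|^2$ is proper, lower semicontinuous and convex, and that $\mu>\rho$.
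This is the setting in which~\cite{HN} proves convergence of the iterates for weakly convex regularizers.
Moving $\frac\rho2\|x\|^2$ from $g$ to $h$ leaves $f$ unchanged, and a product with $A-\rho I$ is equivalent to a product with $A$.
We therefore obtain the following result.

\begin{corollary}
In this setting, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $h$, $A$, $\mu$ and $L$ replaced by $h_\rho$, $A-\rho I$, $\mu-\rho$ and $L-\rho$.
\end{corollary}

For example, the minimax concave penalty with parameters $\lambda,c>0$ equals $\lambda|x_i|-x_i^2/(2c)$ on $|x_i|\le c\lambda$ in each coordinate.
With $\rho=1/c$, the function $h_\rho$ coincides with $\lambda\|x\|_1$ near the origin, so every diagonal $0$--$1$ matrix again occurs as a Jacobian of its proximal mapping.
Hence the bound of Corollary~\ref{cor:lasso}(i) holds for this penalty, with $\kappa$ replaced by $(L-\rho)/(\mu-\rho)$.

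\section{Concluding remarks}\label{sec:6}
We have characterized the convex regularizers for which composite quadratic problems can be solved with the spectral efficiency of the conjugate gradient method.
The criterion is a pointwise condition on the proximal mapping.
When it holds uniformly, the CG product count is attainable for every matrix, up to logarithmic factors.
When it does not, the full Chebyshev lower bound already holds for two eigenvalues.
In particular, a guarantee that a proximal CG method beats the Chebyshev bound on the LASSO must use more than the locations of the eigenvalues of $A$, for example their multiplicities or the sparsity of the solution.

Three questions remain open.
The first is the correct power of the index in Corollary~\ref{cor:single}.
The second is whether Theorem~\ref{thm:upper} can be attained with a comparable number of evaluations of the proximal mapping, instead of unrestricted computations with $h$.
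The third is whether the lower bound extends to randomized methods.

\begin{thebibliography}{99}
\bibitem{AL} O.~Axelsson and G.~Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.
\bibitem{BT} A.~Beck and M.~Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.
\bibitem{CD} Y.~Carmon and J.~C.~Duchi, Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems, \emph{Advances in Neural Information Processing Systems} 31 (2018).
\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.
\bibitem{CY} J.~Chen and X.~Yang, Preconditioned proximal gradient methods with conjugate momentum: a subspace perspective, arXiv:2603.16573 (2026).
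\bibitem{Chu} S.~Chubanov, A polynomial projection algorithm for linear feasibility problems, \emph{Math. Program.} 153 (2015), 687--713.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).
\bibitem{DS} Z.~Dost\'al and J.~Sch\"oberl, Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination, \emph{Comput. Optim. Appl.} 30 (2005), 23--43.
\bibitem{FM} V.~Faber and T.~Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, \emph{SIAM J. Numer. Anal.} 21 (1984), 352--362.
\bibitem{GLRT} N.~I.~M.~Gould, S.~Lucidi, M.~Roma and Ph.~L.~Toint, Solving the trust-region subproblem using the Lanczos method, \emph{SIAM J. Optim.} 9 (1999), 504--525.
\bibitem{Gre} A.~Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.} 33 (1979), 181--193.
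\bibitem{Hal} P.~R.~Halmos, Two subspaces, \emph{Trans. Amer. Math. Soc.} 144 (1969), 381--389.
\bibitem{HN} S.~Hamana and Y.~Narushima, Proximal nonlinear conjugate gradient methods for minimizing composite functions, arXiv:2604.11150 (2026).
\bibitem{HS} M.~R.~Hestenes and E.~Stiefel, Methods of conjugate gradients for solving linear systems, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 409--436.
\bibitem{KV} S.~Karimi and S.~Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613 (2021).
\bibitem{KM} L.~V.~Kovalev and D.~Maldonado, Mappings with convex potentials and the quasiconformal Jacobian problem, \emph{Illinois J. Math.} 49 (2005), 1039--1060.
\bibitem{Nem} A.~S.~Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{PS} J.~Pe\~na and N.~Soheili, Solving conic systems via projection and rescaling, \emph{Math. Program.} 166 (2017), 87--111.
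\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{UBDT} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut and A.~B.~Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929 (2026).
\end{thebibliography}

\end{document}
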